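# The Price of Polynomial Exactness in Discrete Pathwise Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard way to improve pathwise gradients for discrete variables is to make them unbiased for polynomials of higher degree $D$. Existing constructions stop at $D=2$ for binary variables and at the support size for bounded counts. We determine the cost of every order, over all estimators.

For $d$ independent $\mathrm{Binomial}(n,p)$ variables with fixed $p\in(0,1)$, and 1-Lipschitz polynomials of degree $D$, the least worst-case second moment of an unbiased estimator using one forward–backward pass is
$$\Theta\big((1+D/n)^4\big)$$
whenever $d\ge D^3$. The upper bound is attained by an explicit, temperature-free estimator whose weights do not depend on $d$. It also applies to categorical and Poisson variables. For Poisson it replaces factorial growth in $D$ by polynomial growth.

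The same quantity governs biased and adaptive algorithms. In high dimension, at small error $\varepsilon$ and for $D$ above a constant multiple of $n$, the number of passes needed is $\Theta((D/n)^4/\varepsilon^2)$ with minibatch noise. Without noise it is the same up to a factor $\log(D/n)$. At these orders, algorithms confined to discrete inputs need $\Omega(d)$ passes.

## 1 Introduction

For Gaussian latent variables, one backward pass gives an unbiased gradient with respect to all the means. Its norm is at most the Lipschitz constant of the objective, however many variables there are. Discrete variables have no such estimator. Score-function estimators generally pay for the dimension in variance, and measure-valued derivatives pay for it in evaluations (Mohamed et al., 2020).

One line of work keeps the single pass and asks for unbiasedness only on polynomials. The straight-through estimator is exact at degree one (Bengio et al., 2013). ReinMax (Liu et al., 2023) and the estimators of Hooper and Shekhovtsov (2026) reach degree two. He and Wu (2026) make the degree $D$ a design parameter: their Fini estimator multiplies the derivative at the discrete sample by the least-norm weight that is exact to order $D$.

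He and Wu identify two obstacles. Their construction needs $D$ support points, so for Bernoulli variables it ends at order two. Its weight variance also grows with $D$, and we show below that for Poisson variables this growth is factorial. Both obstacles concern estimators of one particular form. What does order-$D$ exactness cost when the estimator may take any form?

We show that the cost is the fourth power of $1+D/n$, where $\{0,\dots,n\}$ is the support. Exactness therefore costs a constant factor up to orders comparable to the support size. Beyond that it remains available at polynomial, dimension-free cost, but only by evaluating the objective between support points.

**Contributions:**

- **Every order in one pass.** We construct an order-$D$ estimator with dimension-free weights for every $D$. It covers Bernoulli, categorical, Binomial, Poisson and Negative-Binomial variables (§3).
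- **The optimal rate.** For Binomial variables its second moment is $O((1+D/n)^4)$. No unbiased one-pass estimator, linear or not, improves this rate (Theorem 4.5a).
- **Lower bounds for all algorithms.** Bias and adaptivity do not improve the rate with minibatch noise. They gain at most a logarithm on a fixed objective evaluated exactly (Theorem 4.5b,c).
- **The cost of discrete forward samples.** Keeping the input discrete forces factorially large weights for Poisson variables, and $\Omega(d)$ passes for bounded counts at high order (Proposition 4.4, Theorem 4.5d).

## 2 Background

### 2.1 Discrete Gradients as Averages Between Support Points

Let $Z=(Z_1,\dots,Z_d)$ have independent coordinates in $\mathbb N_0$, each parameterized by its mean $\theta_j$. The target is
$$\gamma(f)=\nabla_\theta\,\mathbb E[f(Z)].$$
Other parameterizations follow by the chain rule.

We assume that each family is stochastically increasing, so that $J_j(z)=\partial_{\theta_j}\Pr(Z_j>z)$ is nonnegative. These numbers sum to one. Let $Y_j$ have density $J_j(\lfloor y\rfloor)$, independently of $Z$. Write $\Delta h(z)=h(z+1)-h(z)$. Differentiating $\mathbb E h(Z_j)=h(0)+\sum_z\Pr(Z_j>z)\Delta h(z)$ gives the measure-valued derivative in the form
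$$\gamma_i(f)=\mathbb E\big[\partial_i f(Z_1,\dots,Y_i,\dots,Z_d)\big].\tag{1}$$
This is valid for $C^1$ functions when the support is finite. It is valid for polynomials in the Poisson and Negative-Binomial cases.

With $U$ uniform on $[0,1]$, the variable $Y_j$ is $\mathrm{Bin}(n-1,p)+U$ for $\mathrm{Bin}(n,p)$, and $\mathrm{Pois}(\lambda)+U$ for $\mathrm{Pois}(\lambda)$. These are the zero-bias laws of Goldstein and Reinert (1997). Used directly, (1) needs a separate evaluation for each $i$.

### 2.2 Passes, Exactness and Cost

For variables supported on $\{0,\dots,n\}$, let $\mathcal F_D$ be the set of polynomials of total degree at most $D$ with $\|\nabla f\|\le1$ on $[0,n]^d$. Vector norms are Euclidean unless marked otherwise.

A *pass* at $x\in[0,n]^d$ returns $f(x)$ and $\nabla f(x)$. An algorithm knows the law of $Z$. It may randomize, choose its points adaptively, and apply any measurable function to the replies. We study three costs.

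- $V$ is the infimum of $\sup_{f\in\mathcal F_D}\mathbb E\|g\|^2$ over one-pass estimators with $\mathbb Eg=\gamma(f)$ for all $f\in\mathcal F_D$.
- $N_{\rm fix}(\varepsilon)$ is the least number of passes with which some algorithm achieves $\mathbb E\|g-\gamma(f)\|^2\le\varepsilon^2$ for all $f\in\mathcal F_D$.
- $N_{\rm mb}(\varepsilon)$ is the same quantity with minibatch noise. Pass $t$ evaluates an independent draw $f_t$ from an unknown distribution on $\mathcal F_D$, and the target is $\mathbb E\gamma(f_1)$.

A point mass is a distribution, so $N_{\rm fix}\le N_{\rm mb}$.

## 3 Extrapolated Pathwise Gradients

To use (1) for many coordinates at once, we replace a random fraction of them by their $Y_j$. This changes the law of the other arguments of $\partial_if$. For a polynomial objective the resulting bias is a polynomial in the fraction, so extrapolation to zero removes it. Moment matching lowers the degree of that polynomial.

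For $m\in\mathbb N_0$ and $\chi\in(0,1]$, call a probability law $\rho_j$ an *$(m,\chi)$-compensator* if
$$\nu_j=\chi\,\mathrm{Law}(Y_j)+(1-\chi)\rho_j$$
has all moments finite and the same first $m$ moments as $Z_j$. The choice $(m,\chi)=(0,1)$ needs no $\rho_j$ and is available for all the families above. Given compensators for all coordinates, set
$$k=\Big\lceil\frac{D}{m+1}\Big\rceil,\qquad t_l=\sin^2\frac{l\pi}{2k},\qquad \Lambda=\sum_{l=1}^{2k-1}\frac1{t_l}=\frac{4k^2-1}{3}.$$
The last equality is the classical cosecant sum. The estimator has three steps.

1. Draw $L\in\{1,\dots,2k-1\}$ with $\Pr(L=l)=1/(\Lambda t_l)$.
2. Independently for each $j$, draw $X_j$ from $\mathrm{Law}(Z_j)$, $\mathrm{Law}(Y_j)$ or $\rho_j$, with probabilities $1-t_L$, $\chi t_L$ and $(1-\chi)t_L$. Set $I_j=1$ in the second case and $I_j=0$ otherwise.
3. Make one pass at $X$ and return

$$\boxed{\,g_i=w_i\,\partial_if(X),\qquad w_i=(-1)^{L-1}\frac{\Lambda}{\chi}\,I_i.\,}\tag{2}$$

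**Bernoulli example:** Take $D=3$ and $(m,\chi)=(0,1)$. Choose the fraction $1/4$, $3/4$ or $1$ with probabilities $24/35$, $8/35$ and $3/35$. Replace each bit, with that probability, by a uniform number in $[0,1]$. The replaced coordinates receive weight $35/3$, with signs $+,-,+$ in the three cases, and the others receive weight zero. The result is unbiased for every cubic in any number of bits.

**Binomial and Poisson variables:** When the variances are at least 2, take $\chi=1/4$. Let $\rho_j$ be the Gauss quadrature rule for the moments $(4\mathbb EZ_j^a-\mathbb EY_j^a)/3$, $0\le a\le m$. Proposition 4.2 shows that this is a probability law for $m$ proportional to the variance.

**Categorical variables:** For a one-hot $Z_j$, draw independent copies $E,E'$ and put
$$Y_j=E+U(E'-E),\qquad W_j=\tfrac12(E'-E)(E'-E)^\top.$$
The logit gradient of $\mathbb Eh(Z_j)$ is
$$\tfrac12\mathbb E[(E'-E)(h(E')-h(E))]=\mathbb E[W_j\nabla h(Y_j)].$$
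Use (2) with $(m,\chi)=(0,1)$, replacing $\partial_if$ by $W_i\nabla_if$. Since $\|W_i\|_{\rm op}\le1$, the number of classes does not enter the bound below.

## 4 Theory

We first analyze the estimator, then show that its rate is optimal, and finally bound its bias beyond polynomials. All proofs are in the appendix. The letters $c,C$ denote positive absolute constants that may change from line to line.

**Proposition 4.1.** *The estimator (2) and its categorical version are unbiased for every polynomial of total degree at most $D$. Almost surely,*
$$\|g\|\le\frac{4k^2-1}{3\chi}\,\|\nabla f(X)\|.$$

Without compensators this gives weights of order $D^2$. A larger variance permits more moment matching and hence smaller weights.

**Proposition 4.2.** *Let $Z_j$ be Binomial or Poisson with variance at least $v\ge2$. Then it has a $(2\lfloor v/30\rfloor+1,\,1/4)$-compensator supported on finitely many points in the convex hull of its support.*

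**Corollary 4.3.** *For independent Binomial or Poisson variables with variances at least $v\ge0$, there is an order-$D$ one-pass estimator of the form (2) with*
$$\max_i|w_i|\le C\Big(1+\frac{D}{1+v}\Big)^2 .$$

By comparison, weights applied at the discrete sample grow much faster.

**Proposition 4.4.** *Let $Z\sim\mathrm{Pois}(\lambda)$. The least-norm weight $w_D^\star$ satisfying $\mathbb E[w_D^\star(Z)f'(Z)]=\partial_\lambda\mathbb Ef(Z)$ for all $\deg f\le D$ has*
$$\mathbb E[w_D^\star(Z)^2]=\sum_{j=0}^{D-1}G_j^2\,\frac{j!}{\lambda^j},\qquad G_j=\int_0^1\binom uj\,du .$$
*Moreover, $|G_j|\ge1/(6j^2)$ for $j\ge2$.*

The $G_j$ are the Gregory coefficients. Dropping $j=0$ and multiplying by $\lambda^2$ gives the variance in the log-rate parameterization. At $D=4$ this recovers the value $\lambda/4+1/72+1/(96\lambda)$ computed by He and Wu (2026).

Our main result shows that, for Binomial variables, the rate in Corollary 4.3 is intrinsic to the estimation problem.

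**Theorem 4.5.** *Let $Z_j\sim\mathrm{Bin}(n,p_j)$ with $0<\delta\le p_j\le1-\delta$, and put $\kappa=1+D/n$. There is a constant $C_\delta$, depending only on $\delta$, such that for all $n,D,d\ge1$ and $0<\varepsilon\le1$,*
$$V\le C_\delta\,\kappa^4,\qquad N_{\rm fix}(\varepsilon)\le N_{\rm mb}(\varepsilon)\le C_\delta\,\kappa^4/\varepsilon^2 .$$
*Conversely, the following hold for these and for all other stochastically increasing families on $\{0,\dots,n\}$.*

*(a) If $d\ge D^3$, then $V\ge c\,\kappa^4$.*

*(b) If $D\ge160n$, $\varepsilon\le c/D$ and $d\ge D^3$, then $N_{\rm mb}(\varepsilon)\ge c\,\kappa^4/\varepsilon^2$.*

*(c) If $D\ge160n$, $\varepsilon\le c/D$ and $d\ge\kappa^8/\varepsilon^4$, then*
$$N_{\rm fix}(\varepsilon)\ge \frac{c\,\kappa^4}{\varepsilon^2\log\kappa}.$$

*(d) If $D\ge160n$ and $\varepsilon\le c$, an algorithm that queries only $\{0,\dots,n\}^d$ needs more than $d/2$ passes to reach error $\varepsilon$, even without noise. For $n=1$ this holds for every $D\ge3$.*

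When $D\ge160n$, the proof of (a) bounds the variance as well as the second moment.

The exponent four has two sources. A polynomial of degree $D$ can suppress the useful part of its gradient once a fraction $t\approx(n/D)^2$ of the coordinates lies between support points. A useful pass therefore informs on only a fraction $t$ of the coordinates, which costs a factor $1/t$. The objective can also concentrate its whole gradient norm on those coordinates as noise, which costs another $1/t$.

Part (c) is the most delicate. A nonzero polynomial cannot vanish on an open set, and exact arithmetic can read an arbitrarily small signal. The proof hides the signal in the diagonal of a random matrix, so that each pass reveals only two matrix–vector products and one scalar.

Exactness also controls the bias for other objectives.

**Corollary 4.6.** *Suppose the variables and compensators are supported in $[0,n]$. For every $f\in C^1([0,n]^d)$,*
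$$|\mathbb Eg_i-\gamma_i(f)|\le 2k\inf_{\deg q<D}\ \sup_{[0,n]^d}|\partial_if-q|.$$

## 5 Related Work

**Finite-order estimators.** He and Wu (2026) is the closest work and the source of our question. Their optimality statement, like that of Hooper and Shekhovtsov (2026), is within a family of weights applied at the discrete sample. Wang and Bui (2026) reduce the variance of ReinMax and examine other second-order rules. To our knowledge, no earlier one-pass estimator for binary variables is exact for cubics with dimension-free variance. Our hard instances develop He and Wu's observation that a function can vary across the support while its derivative vanishes there.

**Relaxations and extrapolation.** Shekhovtsov (2021) analyzes the bias and variance of temperature-based relaxations. The piecewise-linear relaxation of Andriyash et al. (2018) mixes a bit with a uniform variable, and its only bias comes from relaxing the other coordinates. Step 2 builds on this idea. Polynomial extrapolation in the probability of perturbing each unit is used in causal inference by Cortez et al. (2022). Extrapolation from Chebyshev points is classical (Hoel and Levine, 1964), and our coefficients come from the endpoint row of the Chebyshev differentiation matrix (Trefethen, 2000). The compensators are what add the optimal dependence on $n$.

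**Lower bounds.** Alabdulkareem and Honorio (2020) prove lower bounds for gradient estimation from noisy function values. Amsel et al. (2024) prove adaptive lower bounds for estimating a matrix diagonal from matrix–vector products, a problem related to the one embedded in part (c). We use two standard tools: the van Trees argument (Gill and Levit, 1995) and Gaussian conditioning under adaptive linear measurements (Traub et al., 1988).

## 6 Discussion

**Limitations:** The results are worst-case rates for independent variables. The constants are not optimized, and we report no experiments. The lower bounds require bounded support, and parts (b) and (c) require high dimension and small error. We do not know whether the logarithm in (c) is necessary. The forward input of (2) is not a sample of $Z$, so unbiased gradients for parameters inside $f$ call for a separate ordinary pass.

**Conclusion:** Polynomial exactness of any order is compatible with a single pass and dimension-free variance. For Binomial variables in high dimension its optimal cost is of order $(1+D/n)^4$. Once the order is a large multiple of the support size, dimension-free estimation requires giving up discrete forward inputs.

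## References

- A. Alabdulkareem and J. Honorio. Information-theoretic lower bounds for zero-order stochastic gradient estimation. arXiv:2003.13881, 2020.
- N. Amsel, T. Chen, F. Duman Keles, D. Halikias, C. Musco and C. Musco. Fixed-sparsity matrix approximation from matrix-vector products. arXiv:2402.09379, 2024.
- E. Andriyash, A. Vahdat and B. Macready. Improved gradient-based optimization over discrete distributions. arXiv:1810.00116, 2018.
- Y. Bengio, N. Léonard and A. Courville. Estimating or propagating gradients through stochastic neurons for conditional computation. arXiv:1308.3432, 2013.
- P. Borwein and T. Erdélyi. *Polynomials and Polynomial Inequalities*. Springer, 1995.
- M. Cortez, M. Eichhorn and C. L. Yu. Staggered rollout designs enable causal inference under interference without network knowledge. NeurIPS, 2022.
- K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.
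- W. Gautschi. *Orthogonal Polynomials: Computation and Approximation*. Oxford, 2004.
- R. Gill and B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1995.
- L. Goldstein and G. Reinert. Stein's method and the zero bias transformation with application to simple random sampling. *Ann. Appl. Probab.*, 1997.
- D. He and L. Wu. Extending pathwise gradients to discrete random variables via finite-order relaxation. arXiv:2610.07786, 2026.
- P. Hoel and A. Levine. Optimal spacing and weighting in polynomial prediction. *Ann. Math. Statist.*, 1964.
- J. Hooper and A. Shekhovtsov. Generalized and optimal straight-through estimators. AISTATS, 2026.
- L. Liu, C. Dong, X. Liu, B. Yu and J. Gao. Bridging discrete and backpropagation: straight-through and beyond. NeurIPS, 2023.
- S. Mohamed, M. Rosca, M. Figurnov and A. Mnih. Monte Carlo gradient estimation in machine learning. *JMLR*, 2020.
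- A. Shekhovtsov. Bias-variance tradeoffs in single-sample binary gradient estimators. arXiv:2110.03549, 2021.
- J. Traub, G. Wasilkowski and H. Woźniakowski. *Information-Based Complexity*. Academic Press, 1988.
- L. N. Trefethen. *Spectral Methods in MATLAB*. SIAM, 2000.
- D. Wang and T. D. Bui. Beyond ReinMax: low-variance gradient estimators for discrete latent variables. arXiv:2603.08257, 2026.

# Appendix

## A Exactness and Upper Bounds

### A.1 Proof of Proposition 4.1 and Corollary 4.6

Fix $i$ and a polynomial $q$ of total degree at most $D-1$. Let $P(t)$ be the mean of $q$ under the product law with $\mathrm{Law}(Y_i)$ in coordinate $i$ and $(1-t)\mathrm{Law}(Z_j)+t\nu_j$ in each coordinate $j\ne i$.

The mean of a monomial $\prod_jx_j^{e_j}$ factorizes. Each factor is affine in $t$, and is constant unless $e_j\ge m+1$. Hence
$$\deg P\le\lfloor(D-1)/(m+1)\rfloor=k-1.$$
Thus $P(\sin^2(\vartheta/2))$ is a trigonometric polynomial of degree less than $k$. Since $\sum_{l=0}^{2k-1}(-1)^le^{\mathrm ijl\pi/k}=0$ for integers $|j|<k$, we obtain
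$$\mathbb E[w_iq(X)]=\sum_{l=1}^{2k-1}\frac1{\Lambda t_l}\,\chi t_l\,(-1)^{l-1}\frac\Lambda\chi P(t_l)=\sum_{l=1}^{2k-1}(-1)^{l-1}P(t_l)=P(0).\tag{3}$$
For $q=\partial_if$, identity (1) gives $P(0)=\gamma_i(f)$. The norm bound follows from $|w_i|\le\Lambda/\chi$.

In the categorical case, each monomial of $\nabla_if$ involves at most $D-1$ other variables $Z_j$. The same proof applies with $W_i$ included in the $i$th factor.

For Corollary 4.6, note that $\mathbb E|w_i|=2k-1$. Subtracting (3), the bias is
$$\mathbb E[w_i(\partial_if-q)(X)]-\mathbb E[(\partial_if-q)(Z_1,\dots,Y_i,\dots,Z_d)].$$
Its absolute value is at most $2k\sup|\partial_if-q|$. ∎

### A.2 Proof of Proposition 4.2

Let $h=\lfloor v/30\rfloor+1$, and let $P$ range over univariate polynomials of degree at most $h-1$. First take $Z\sim\mathrm{Bin}(n,p)$ with $q=1-p$ and $npq\ge v\ge2$. In particular $n\ge8$. Write $\|\cdot\|_{(j)}$ for the $L^2(\mathrm{Bin}(j,p))$ norm, and abbreviate $\|\cdot\|_{(n-1)}$ to $\|\cdot\|$ in this proof.

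**Shifts are bounded.** The birth–death generator
$$P\mapsto p(n-1-z)\Delta P(z)-qz\,\Delta P(z-1)$$
is self-adjoint under $\mathrm{Bin}(n-1,p)$. It maps $z^j$ to $-jz^j$ plus terms of lower degree, so its eigenvalues on our space are $0,-1,\dots,-(h-1)$. Its Dirichlet form is $(n-1)pq\|\Delta P\|_{(n-2)}^2$. Therefore
$$\|\Delta P\|_{(n-2)}^2\le\frac{h-1}{(n-1)pq}\|P\|^2\le\frac8{210}\|P\|^2\le\frac1{25}\|P\|^2 .$$
A $\mathrm{Bin}(n-1,p)$ variable is a $\mathrm{Bin}(n-2,p)$ variable plus a bit. The triangle inequality gives $\big|\|P\|-\|P\|_{(n-2)}\big|\le\|\Delta P\|_{(n-2)}$, so
$$\tfrac45\|P\|\le\|P\|_{(n-2)}\le\tfrac65\|P\|.$$
Applying the left inequality to $\Delta P$ gives $\|\Delta P\|\le\|P\|/4$.

Newton's formula reads $P(\cdot+u)=\sum_j\binom uj\Delta^jP$, and $|\binom uj|\le1$ for $|u|\le1$. Hence
$$\|P(\cdot+u)\|\le\tfrac43\|P\|\qquad(|u|\le1).\tag{4}$$

**The compensating moments are positive.** Put $P_1=P(\cdot+1)$, so that $\mathbb E[ZP(Z)^2]=np\|P_1\|^2$. Write $Y=Z'+U\le Z'+1$ with $Z'\sim\mathrm{Bin}(n-1,p)$. For $P\ne0$, using $np\ge2$,
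$$\begin{aligned}
\mathbb E[YP(Y)^2]&\le\int_0^1\Big((n-1)p\,\|P_1(\cdot+u)\|_{(n-2)}^2+\|P_1(\cdot+u-1)\|^2\Big)du\\
&\le\tfrac{16}9\big(\tfrac{36}{25}np+1\big)\|P_1\|^2<4\,\mathbb E[ZP(Z)^2].
\end{aligned}$$
Define $\mathcal L(R)=(4\mathbb ER(Z)-\mathbb ER(Y))/3$ for polynomials $R$. Then $\mathcal L(1)=1$ and $\mathcal L(xP^2)>0$. The symmetry $x\mapsto n-x$, $p\leftrightarrow q$ gives $\mathcal L((n-x)P^2)>0$. Adding the two inequalities gives $\mathcal L(P^2)>0$.

A functional that is positive on nonzero squares of polynomials of degree less than $h$ has an $h$-point Gauss rule, with real nodes and positive weights, exact to degree $2h-1$ (Gautschi, 2004). Taking $P$ to be a Lagrange basis polynomial of the nodes shows that each node lies in $(0,n)$. This rule is the required compensator.

**The Poisson case.** Use the $L^2(\mathrm{Pois}(\lambda))$ norm throughout and the generator $\lambda\Delta P(z)-z\Delta P(z-1)$. It gives $\lambda\|\Delta P\|^2\le(h-1)\|P\|^2$, and hence (4). The bound on $\mathbb E[YP(Y)^2]$ holds with $\lambda$ in place of both $np$ and $(n-1)p$. Finally, (4) gives $\mathbb EP(Y)^2\le\frac{16}9\mathbb EP(Z)^2$, so $\mathcal L(P^2)>0$. The Gauss rule exists and has positive nodes. ∎

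### A.3 Proof of Corollary 4.3 and the upper bounds in Theorem 4.5

If $v<2$, use $(m,\chi)=(0,1)$, so that $k=D$. Otherwise Proposition 4.2 gives $m+1>v/15$. In both cases $k\le1+23D/(1+v)$ and $|w_i|\le16k^2/3$. This proves the corollary.

In Theorem 4.5 we may take $v=n\delta(1-\delta)$. The query lies in $[0,n]^d$, so $\|g\|^2\le C_\delta\kappa^4$ on $\mathcal F_D$. An average of $N$ independent copies has mean squared error at most $C_\delta\kappa^4/N$, with or without minibatch noise. ∎

### A.4 Proof of Proposition 4.4

By (1), $w_D^\star$ represents the functional $P\mapsto\mathbb EP(Z+U)$ on polynomials of degree less than $D$. The orthonormal Charlier polynomials $c_j$, with positive leading coefficients, satisfy $\Delta c_j=\sqrt{j/\lambda}\,c_{j-1}$. Hence $\mathbb E\Delta^ic_j(Z)$ equals $\sqrt{j!/\lambda^j}$ if $i=j$ and zero otherwise.

Newton's formula gives $\mathbb Ec_j(Z+U)=G_j\sqrt{j!/\lambda^j}$, and Parseval's identity gives the stated sum. For $j\ge2$, the function $\binom uj$ has constant sign on $(0,1)$ and modulus at least $u(1-u)/(j(j-1))$. Integrating proves the bound on $G_j$. ∎

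## B Polynomials That Hide Their Discrete Gradient

Assume $D\ge160n$ and $d\ge K^2$, where
$$K=\lfloor D/(160n)\rfloor .$$
Then $c\kappa\le K\le\kappa/e$. Univariate functions act on vectors coordinatewise, and $\circ$ denotes the coordinatewise product.

We use two classical inequalities for a polynomial $P$ of degree at most $j$ (Borwein and Erdélyi, 1995). Bernstein's inequality states that $|P'(x)|\le j\sup_{[a,b]}|P|/\sqrt{(x-a)(b-x)}$ for $a<x<b$. Markov's inequality states that $|P'|\le j^2\sup_{[-1,1]}|P|$ on $[-1,1]$.

**Lemma B.1 (Univariate features).** *There are polynomials $A,B,\phi$, of degrees at most $40n$, $80n$ and $120n$, with the following properties.*

1. *$\phi'=A'B$, and $A=B=0$ on $\{0,\dots,n\}$.*
2. *$\phi(z+1)-\phi(z)\ge1$ for $z=0,\dots,n-1$.*
3. *On $[0,n]$ we have $0\le A\le4$, $\ |B|+(A')^2+(B')^2\le CA$, $\ |\phi'|\le C$ and $|\phi|\le Cn$.*

*Proof.* Let $\alpha$, of degree at most $20n$, interpolate $\sin\pi x$ at the $j=20n+1$ points $0,\frac1{20},\dots,n$. On $[-n,2n]$ the interpolation error is at most
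$$(2\pi n)^j/j!\le(2\pi en/j)^j\le1.$$
So $|\alpha|\le2$ there. Bernstein's inequality gives $|\alpha'|\le C$ on $[-n/2,3n/2]$, and then $|\alpha''|\le C$ on $[0,n]$.

Set $A=\alpha^2$, $B=AA'$ and $\phi(x)=\int_0^xA(A')^2$. Properties 1 and 3 follow directly. On each interval $[z,z+1]$, the function $A$ is zero at the endpoints and one at the midpoint. By Cauchy–Schwarz,
$$\phi(z+1)-\phi(z)\ge\Big(\int_z^{z+1}\sqrt A\,|A'|\Big)^2\ge(4/3)^2 .\qquad∎$$

Define
$$s(x)=\sum_jA(x_j),\qquad s_0=d/K^2,\qquad r(x)=1+s(x)/s_0 .$$
The function $s$ vanishes on $\{0,\dots,n\}^d$ and measures how many coordinates have left the support. On the cube $[0,n]^d$,
$$0\le s\le\min\{4d,s_0r\},\qquad\|\nabla s\|\le C\sqrt{s_0r}.$$
For a polynomial $Q$, put
$$[Q]=\sup_{[0,n]^d}\ r^{-2}\big(s_0^{-1/2}|Q|+\|\nabla Q\|\big).$$

**Lemma B.2 (Cutoff).** *There is a polynomial $\Psi$, equal to one on $\{0,\dots,n\}^d$, such that $\Psi Q\in\mathcal F_D$ whenever $\deg Q\le160n$ and $[Q]\le c$.*

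*Proof.* Let $F$ be the normalized Fejér kernel, the polynomial of degree $K-1$ defined by
$$F(\cos\vartheta)=\frac{\sin^2(K\vartheta/2)}{K^2\sin^2(\vartheta/2)}.$$
Then $F(1)=1$, and $0\le F(y)\le\min\{1,2/(K^2(1-y))\}$ on $[-1,1]$. Markov's inequality gives $|F'|\le K^2$ there.

Set $\Psi=F(1-s/(4d))^4$. Its degree is at most $160n(K-1)$, so $\deg\Psi Q\le D$. On the cube, $F(1-s/(4d))\le\min\{1,8s_0/s\}\le9/r$. Therefore
$$|\Psi|\le Cr^{-4},\qquad\|\nabla\Psi\|\le Cr^{-3}s_0^{-1}\|\nabla s\|\le Cs_0^{-1/2}r^{-5/2}.$$
The product rule gives $\|\nabla(\Psi Q)\|\le C[Q]$. ∎

The hard instances have the form $f=\Psi\cdot(\langle a,\phi\rangle+H)$, where the mask $H$ is constant on $\{0,\dots,n\}^d$. By Lemma B.1,
$$\gamma(f)=\Gamma a,\qquad\Gamma=\mathrm{diag}\Big(\sum_zJ_j(z)\Delta\phi(z)\Big)\succeq I,\qquad[\langle a,\phi\rangle]\le CnK\|a\|\le CD\|a\|.\tag{5}$$
An estimate $g$ of $\gamma(f)$ thus yields an estimate $\Gamma^{-1}g$ of $a$ with no larger error.

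## C Lower Bounds in Theorem 4.5

### C.1 Minibatch noise: part (b)

**The mask.** For $\zeta=(\xi,u_0,u_1)\in\mathbb R^{d}\times\mathbb R^2$, define
$$H_\zeta=\sqrt{s_0}\,(u_0+u_1r)+s_0^{-1/2}\,r\,\langle\xi,A\rangle,\qquad f_{a,\zeta}=\Psi\cdot\big(\langle a,\phi\rangle+c_0H_\zeta\big).$$
If $\|\zeta\|_\infty\le1$, then $|H_\zeta|\le3\sqrt{s_0}\,r^2$ and $\|\nabla H_\zeta\|\le Cr^{3/2}$ on the cube. By Lemma B.2 and (5), we can fix an absolute $c_0>0$ such that $f_{a,\zeta}\in\mathcal F_D$ whenever $\|\zeta\|_\infty\le1$ and $\|a\|\le\eta:=c_0/D$.

**At one point, the signal is a shift of the mask.** For $x$ in the cube, define the linear map $S_xa=(\xi,u_0,u_1)$ by
$$\xi=\frac{\sqrt{s_0}}{c_0r(x)}\,a\circ B(x),\qquad u_0=\frac{\langle a,\phi(x)\rangle}{c_0\sqrt{s_0}},\qquad u_1=-\frac{\langle\xi,A(x)\rangle}{s_0}.$$
Then
$$c_0H_{S_xa}(y)=\langle a,\phi(x)\rangle+\frac{r(y)}{r(x)}\big\langle a\circ B(x),\,A(y)-A(x)\big\rangle .$$
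Because $\phi'=A'B$, this has the same value and gradient at $y=x$ as $\langle a,\phi(y)\rangle$. A pass at $x$ therefore returns the same reply on $f_{a,\zeta}$ as on $f_{0,\zeta+S_xa}$.

By Lemma B.1, $\|B(x)\|^2+\|A(x)\circ B(x)\|^2\le Cs(x)$ and $\|\phi(x)\|^2\le Cn^2d$. Summing over the three blocks of $S_x$ gives
$$\|S_x\|_F^2\le C(s_0^2+n^2K^2+1)\le Cs_0^2.\tag{6}$$
The last step uses $d\ge D^3\ge nK^3$.

**The information bound.** Let $\varpi$ denote, in any dimension, the product density with factors $\cos^2(\pi u/2)\mathbf 1\{|u|\le1\}$. It is $C^1$, and its score $\nabla\log\varpi$ has mean zero and covariance $\pi^2I$.

Draw $a=(\eta/\sqrt d)\,b$ with $b\sim\varpi$, and call its density $p_0$. At pass $t$, use $f_{a,\zeta_t}$ with independent $\zeta_t\sim\varpi$. All these functions lie in $\mathcal F_D$, and the target is $\Gamma a$.

The reply at the query $x_t$ is determined by $x_t$ and $y_t=\zeta_t+S_{x_t}a$. Given the algorithm's random seed, $x_t$ is thus a function of $y_1,\dots,y_{t-1}$, and $\hat a=\Gamma^{-1}g$ is a function of $y_1,\dots,y_N$. The joint density is
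$$p(a,y)=p_0(a)\prod_{t=1}^N\varpi(y_t-S_{x_t}a).$$
It is $C^1$ and compactly supported in $a$. Integration by parts gives
$$\mathbb E\langle\hat a-a,\nabla_a\log p\rangle=d .$$
The score is
$$\nabla_a\log p=\nabla\log p_0(a)-\sum_tS_{x_t}^\top\nabla\log\varpi(\zeta_t).$$
Its terms are orthogonal in $L^2$, because $\zeta_t$ is independent of $a$ and of the past. By (6),
$$\mathbb E\|\nabla_a\log p\|^2\le\pi^2d^2/\eta^2+CNs_0^2\le Cd^2\,(D^2+N/K^4).$$
Cauchy–Schwarz now yields, for every $N$-pass algorithm,
$$\mathbb E\|g-\Gamma a\|^2\ge\mathbb E\|\hat a-a\|^2\ge\frac{c}{D^2+N/K^4}.\tag{7}$$
If the left side is at most $\varepsilon^2$ and $\varepsilon D$ is a sufficiently small constant, then $N\ge cK^4/\varepsilon^2$. ∎

### C.2 One-pass variance: part (a)

The function $f(x)=x_1$ gives $V\ge1$, which suffices when $D<160n$.

Otherwise, take an unbiased one-pass estimator with variance at most $V'$ on $\mathcal F_D$. Average $N$ independent copies in the model of §C.1. Given $a$, every draw $f_{a,\zeta_t}$ has the same target, so the mean squared error is at most $V'/N$. Letting $N\to\infty$ in (7) gives $V'\ge cK^4$. ∎

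### C.3 A fixed objective in exact arithmetic: part (c)

One mask must now withstand all the queries. Let $M$ be a $d\times d$ matrix of independent standard Gaussians. Put
$$H_M(x)=A(x)^\top MB(x),\qquad\ell=\log(eK)\le\log\kappa.$$

**Lemma C.1.** *With probability at least $1-1/d$, we have $[H_M]\le Cs_0\sqrt\ell$.*

*Proof.* A $j\times j$ standard Gaussian matrix has operator norm above $2\sqrt j+u$ with probability at most $e^{-u^2/2}$ (Davidson and Szarek, 2001). The matrix $M$ has at most $(ed/j)^{2j}$ submatrices of that size. Take $u^2=8j\log(ed/j)$. Then, for every $j$, all $j\times j$ submatrices have norm at most $C\sqrt{j\log(ed/j)}$, except with probability
$$\sum_{j=1}^d(ed/j)^{-2j}\le d\,(ed)^{-2}\le1/d.$$

Work on this event. Fix $x$ in the cube and let $j=\min\{d,\lceil s_0r(x)\rceil\}$. Then $s_0\le j\le2s_0r$ and $s(x)\le4j$. In particular, all $j\times j$ submatrices have norm at most $R=C\sqrt{j\ell}$.

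The polytope $\mathcal K=\{w:\|w\|_\infty\le1,\ \|w\|_1\le j\}$ is the convex hull of the sign vectors with $j$ nonzero entries. The functions $|w^\top Mw'|$ and $\sum_i|w_i|(Mw')_i^2$ are convex in each argument. Evaluating them at extreme points bounds them on $\mathcal K\times\mathcal K$ by $jR$ and $jR^2$, respectively. The same holds for $M^\top$.

By Lemma B.1, the vectors $A$, $B$, $A'\circ A'$ and $B'\circ B'$ at $x$ lie in $C\mathcal K$. Since
$$\nabla H_M=A'\circ(MB)+B'\circ(M^\top A),$$
we obtain $|H_M|\le Cj^{3/2}\sqrt\ell$ and $\|\nabla H_M\|\le Cj\sqrt\ell$. Now use $j\le2s_0r$. ∎

**The random instance.** Put $\eta=3\varepsilon$, $\tau=\eta/\sqrt d$ and $\beta=c_1/(s_0\sqrt\ell)$, with $c_1\le1$ a small absolute constant. Let $b$ be a standard Gaussian vector independent of $M$, and set
$$a=\tau b,\qquad Q=\langle a,\phi\rangle+\beta H_M,\qquad f=\Psi Q .$$
Since $\varepsilon\le c/D$, Lemma B.2 and (5) give $f\in\mathcal F_D$ whenever $\|a\|\le10\eta$ and the event of Lemma C.1 holds.

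Suppose that an algorithm reaches error $\varepsilon$ on $\mathcal F_D$ with
$$N\le\frac{c_1^2K^4}{2\eta^2\ell}$$
passes. Extend it arbitrarily to replies that no member of $\mathcal F_D$ produces. The bound on $N$ and the assumption $d\ge\kappa^8/\varepsilon^4$ imply
$$(\tau/\beta)^2N\le d/2,\qquad N^2+N\le d/2.\tag{8}$$

**The algorithm estimates $a$ well.** Let $\hat a$ be the projection of $\Gamma^{-1}g$ onto the ball of radius $10\eta$. We split $\mathbb E\|\hat a-a\|^2$ into three events.

- If $\|a\|\le10\eta$ and the event of Lemma C.1 holds, the contribution is at most $\varepsilon^2$.
- If $\|a\|>10\eta$, the error is at most $2\|a\|$. The contribution is at most $4\mathbb E\|a\|^4/(100\eta^2)\le0.12\,\eta^2$.
- The remaining event has probability at most $1/d$ and contributes at most $400\eta^2/d$.

As $d\ge161^8$, it follows that
$$\mathbb E\|\hat a-a\|^2\le\big(\tfrac19+0.12+\tfrac{400}d\big)\eta^2<\eta^2/4.\tag{9}$$

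**Each pass is a linear measurement.** At a query $x$, reveal
$$\langle a,\phi(x)\rangle,\qquad(\mathrm{diag}(a)+\beta M)B(x),\qquad M^\top A(x).\tag{10}$$
These determine $Q(x)$. Because $\phi'=A'B$, they also determine
$$\nabla Q=A'\circ\big((\mathrm{diag}(a)+\beta M)B\big)+\beta B'\circ(M^\top A).$$
Hence they determine the reply.

The quantities (10) are linear in the standard Gaussian vector $(b,M)$. Given the seed and the earlier measurements, the next query is fixed. By induction, the conditional law of $(b,M)$ after $N$ queries is Gaussian. Its covariance is the orthogonal projection $\Pi$ onto the common null space of the measurements made.

**Much of $a$ remains unknown.** Let $x_1,\dots,x_N$ be the realized queries. Let $P$ be the orthogonal projection onto $\mathrm{span}\{B(x_t)\}$, and define
$$\mathcal E=\big\{e\in\mathbb R^d:\ e\perp\phi(x_t),\ \ e\perp A(x_{t'})\circ B(x_t)\ \text{ for all }t,t'\big\}.$$
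By (8), its dimension $d'$ is at least $d/2$.

For $e\in\mathcal E$, put $M_e=-(\tau/\beta)\,\mathrm{diag}(e)P$. The pair $(b,M)=(e,M_e)$ makes all three measurements in (10) vanish at every query:

- The first vanishes because $e\perp\phi(x_t)$.
- The second vanishes because $PB(x_t)=B(x_t)$.
- The third is a multiple of $P(e\circ A(x_t))$. It vanishes because $e\circ A(x_t)$ is orthogonal to every $B(x_{t'})$.

For a unit vector $e\in\mathcal E$, the conditional variance of $\langle e,b\rangle$ is therefore
$$\|\Pi(e,0)\|^2\ge\frac{\langle(e,0),(e,M_e)\rangle^2}{\|(e,M_e)\|^2}=\frac1{1+\|M_e\|_F^2}.$$
Here $\|M_e\|_F^2=(\tau/\beta)^2\sum_ie_i^2P_{ii}$. Over an orthonormal basis of $\mathcal E$, these numbers sum to at most $(\tau/\beta)^2\,\mathrm{tr}P$, which is at most $d'$ by (8).

By Cauchy–Schwarz, the conditional variances over that basis sum to at least $d'^2/(2d')\ge d/4$. Every estimator thus satisfies
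$$\mathbb E\|\hat a-a\|^2\ge\tau^2d/4=\eta^2/4 .$$
This contradicts (9). Hence $N_{\rm fix}(\varepsilon)>c_1^2K^4/(18\varepsilon^2\ell)$, which proves (c). ∎

The last two steps never use that the queries lie in the cube. Part (c) therefore also holds for queries anywhere in $\mathbb R^d$.

### C.4 Discrete inputs only: part (d)

Take $f=\langle a,\phi\rangle$ with $a\sim\mathcal N(0,\eta^2I/d)$ and $\eta=3\varepsilon$. For $n=1$, use $\phi(x)=3x^2-2x^3$. If $\varepsilon$ is at most a small absolute constant, then $f\in\mathcal F_D$ whenever $\|a\|\le10\eta$. As in (9), an algorithm with error $\varepsilon$ yields an estimate with
$$\mathbb E\|\hat a-a\|^2\le(\tfrac19+0.12)\eta^2<\eta^2/4.$$

On $\{0,\dots,n\}^d$ the gradient of $f$ vanishes, so each pass reveals one linear functional of $a$. After $N\le d/2$ passes, the conditional covariance of $a$ has trace at least $\eta^2/2$. This is a contradiction. ∎
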